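# HOEFFDING INEQUALITIES FOR JOINS WITH AN INDEX ON EVERY RELATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study estimation of the mean of a bounded function on the cross product of $K$ relations, where the cost is the number of index probes. A probe fixes one tuple in each relation of a "driver set" and reveals the function on the resulting slice. Let $\tau$ be the fractional cover number of the available driver sets, and let $L=\ln(1/\delta)$ for a failure probability $\delta$. For every family of driver sets, $q$ probes give Hoeffding's bound for $q^\tau$ independent observations, up to constant and polylogarithmic factors, provided that $L$ is at most a small power of $q$. No procedure improves the exponent $\tau$. Suppose next that the family contains $\tau$ disjoint sets, as it does when each relation can drive the join alone. Then the worst-case number of probes needed for error $\epsilon$ is $\Theta\big((L/\epsilon^2)^{1/\tau}+L\epsilon^{-1/\tau}\big)$ for all small $\epsilon$ and $\delta$, with constants depending only on $K$. Nonadaptive procedures cannot in general attain this bound.

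**Keywords:** Hoeffding inequality, index-assisted sampling, join-selectivity estimation, online aggregation, fractional cover

## 1. Introduction and Summary

Selectivities and sums over a join can be written as averages

$$\mu=\frac1{|\Lambda|}\sum_{x\in\Lambda}v(x),\qquad \Lambda=\Lambda_1\times\cdots\times\Lambda_K,$$

where $\Lambda_k$ is the finite set of rows of the $k$th relation. Suppose that $0\le v\le1$. Hoeffding [9] shows that the average $\overline Y_n$ of $n$ independent observations satisfies

$$\Pr\{|\overline Y_n-\mu|\ge\epsilon\}\le2e^{-2n\epsilon^2}.\tag{1.1}$$

Haas [6] proves the same bound for the cross-product average, which is formed by sampling $n$ rows from each relation and evaluating all $n^K$ combinations. In the worst case, the factor $n$ in his exponent cannot be increased. His treatment covers the index-assisted sampling of Lipton, Naughton, and Schneider [14], but sets aside the case in which all $K$ relations are indexed.

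That case has a different rate of convergence. When each relation can drive the join, a number of probes proportional to $n$ recovers all $n^K$ observations in (1.1), up to a constant and until a second obstruction takes over at very high confidence. We determine both regimes to within constant factors. For an arbitrary collection of access paths, we show that the exponent $K$ is replaced by the value of a linear program.

The rest of this section states the results. Sections 2 and 3 apply them to selectivity estimation and online aggregation, and the proofs are in Section 4.

### 1.1. Probes and Driver Sets

Fix a nonempty family $\mathcal S$ of nonempty subsets of $\{1,\ldots,K\}$, called *driver sets*. A *probe* selects $S\in\mathcal S$ and a row $x_k\in\Lambda_k$ for each $k\in S$. It returns the *slice* of $v$ through these rows, that is, the restriction of $v$ to the points having these coordinates. This models an access path that starts from the selected rows and finds all matching rows of the other relations through indexes.

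A procedure knows the sets $\Lambda_k$ and may use randomization. It is *nonadaptive* if it chooses all its probes in advance. We count probes only: neither the size of an answer nor the computation between probes is charged.

For $q\ge1$ and $0<\delta\le1/4$, let $\epsilon^*(q,\delta)$ be the infimum of those $\epsilon$ with the following property. For all relation sizes, some procedure making at most $q$ probes returns an estimate $\widehat Y$ such that

$$\Pr\{|\widehat Y-\mu|>\epsilon\}\le\delta\qquad\text{for every }v\colon\Lambda\to[0,1].$$

Throughout, $L=\ln(1/\delta)$, and $c,C$ denote positive constants that depend only on $K$. We write $Pf$ for the uniform average of a function $f$ over its domain, and $P(B)$ for the uniform measure of a set $B$.

For $y\in[0,\infty)^K$, set $y(S)=\sum_{k\in S}y_k$ and $|y|=\sum_ky_k$. The *fractional cover number* of $\mathcal S$ is

$$\tau=\min\{\,|y|\colon\ y(S)\ge1\text{ for all }S\in\mathcal S\,\}.\tag{1.2}$$

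Let $F$ be the polytope of minimizers and $d$ its dimension. Three cases are of particular interest.

(i) If some relation lies in every driver set, then $\tau=1$. This happens when that relation has no index. In all other cases $\tau>1$, because a cover of weight 1 must be supported inside every driver set.

(ii) If every singleton is a driver set, then $\tau=K$ and $d=0$. We call this *full indexing*.

(iii) If a probe consults just one index, given a row from each other relation, then $\mathcal S$ consists of the sets of size $K-1$. Here $\tau=K/(K-1)$ and $d=0$.

### 1.2. Arbitrary Driver Sets

For $q\ge2$, set

$$N_q=q^\tau/(\ln q)^{(\tau+3)d}.$$

Thus $N_q=q^\tau$ whenever the optimal cover is unique.

**Theorem 1.** *Let $\mathcal S$ be arbitrary and $q\ge2$.*

(a) *There is a nonadaptive unbiased estimator $\widehat Y$, using at most $q$ probes, such that $\operatorname{Var}[\widehat Y]\le C\,Pv^2/N_q$ for every real-valued $v$.*

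(b) *If $\delta\le1/4$ and $L\le q^c$, then $\epsilon^*(q,\delta)\le C\sqrt{L/N_q}$.*

Part (b) is the bound obtained by inverting (1.1) with sample size $N_q$.

The estimator in (a) is a sparse-grid construction in the manner of Smolyak [18] and of multi-index Monte Carlo [7]. Fractional covers are also used to size grids in parallel join processing [1] and to set sampling rates for subgraph counting [11].

Under full indexing, (a) has an elementary form. Let $P_k$ average over $\Lambda_k$, and let $A_k$ average over $n$ independent random rows of $\Lambda_k$. Define $\widehat Y$ by

$$\mu-\widehat Y=(P_1-A_1)\cdots(P_K-A_K)\,v.\tag{1.3}$$

Every term of the expansion other than $\mu$ contains some $A_k$, so $Kn$ probes determine $\widehat Y$. Its variance is at most $Pv^2/n^K$.

For $K=2$ this cancellation is known. Klusowski and Wu [12] use it for neighborhood sampling of a graph, and Tětek and Thorup [19] obtain the corresponding $1/\epsilon$ dependence for counting edges with neighborhood queries. These results on variance and constant confidence are the closest earlier work known to us.

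### 1.3. All Confidence Levels

Our main result removes the logarithms and the restriction on $L$ for a class of families that includes full indexing.

**Theorem 2.** *Suppose that $\tau$ is an integer and $\mathcal S$ contains $\tau$ pairwise disjoint sets. Then, for $q\ge1$ and $\delta\le1/4$,*

$$\epsilon^*(q,\delta)\le C\left(\sqrt{\frac L{q^\tau}}+\Big(\frac Lq\Big)^{\tau}\right).$$

Both terms are necessary.

**Theorem 3.** *For arbitrary $\mathcal S$, $q\ge1$, and $\delta\le1/4$,*

$$\epsilon^*(q,\delta)\ge c\,\min\left(1,\ \sqrt{\frac L{q^\tau}}+\Big(\frac Lq\Big)^{\tau}\right).$$

*The bound holds even when $v$ is restricted to the values 0 and 1.*

Under the hypothesis of Theorem 2, the number of probes needed for an error $\epsilon\le c$ is therefore within constant factors of

$$\Big(\frac L{\epsilon^2}\Big)^{1/\tau}+\frac L{\epsilon^{1/\tau}}.\tag{1.4}$$

For two indexed relations this is $\sqrt L/\epsilon+L/\sqrt\epsilon$. The usual route to high confidence is to take the median of about $L$ independent runs, which costs $L\epsilon^{-2/\tau}$ probes. That cost exceeds (1.4) by a factor of order $\min(L^{1-1/\tau},\epsilon^{-1/\tau})$. A related saving is known for trace estimation [15], where arbitrary matrix-vector products are available.

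The upper bounds exploit the fact that a sample can be tested before it is paid for. Once a slice is known, any number of candidate samples from the other relations can be evaluated on it without further probes. Screening samples against auxiliary data is familiar from rejective sampling [4]. The difficulty in Theorem 2 is that the test slices can themselves be unrepresentative, so they too must be screened.

Some adaptivity is unavoidable.

**Proposition 1.** *Let $\mathcal S$ consist of the $K\ge2$ singletons, and let $\delta\le1/10$. If only nonadaptive procedures are allowed, then*

$$\epsilon^*(q,\delta)\ge c\,\min\big(1,(L/q)^{K-1/2}\big).$$

This bound is of larger order than the bound in Theorem 2 when $\sqrt q\ll L\ll q$.

### 1.4. Some Limitations

The high-confidence procedures depend on $\delta$, and we have not optimized their constants. The procedure of Theorem 2 includes an exhaustive search and is not claimed to run in polynomial time. For families outside the scope of Theorem 2, we do not know whether the logarithms in $N_q$ are ever needed, or whether Theorem 3 is tight when $L>q^c$.

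## 2. Application to Join-Selectivity Estimation

Let $v(x)=1$ if the rows $x_1,\ldots,x_K$ satisfy the join and selection predicates, and let $v(x)=0$ otherwise. Then $\mu$ is the selectivity and $Pv^2=\mu$. Theorem 1(a) and Chebyshev's inequality give

$$\Pr\{|\widehat Y-\mu|>\epsilon\mu\}\le\frac C{\epsilon^2\mu N_q}.$$

When $d=0$, a relative error $\epsilon$ at constant confidence therefore requires at most $C(\epsilon^2\mu)^{-1/\tau}$ probes, however skewed the join may be. By comparison, averaging along a single access path can require about $(\epsilon^2\mu)^{-1}$ probes. This occurs when a fraction $\mu$ of the driving rows match everything and the rest match nothing.

For two indexed relations, the setting of bifocal sampling [5], the estimator (1.3) is

$$\widehat Y=A_1P_2v+P_1A_2v-A_1A_2v.$$

It is the sum of the two index-assisted estimates minus the cross-product average of the same samples. The indexes need only return counts of matches. If $\mu=10^{-6}$, then $10^4$ lookups in each index give a relative standard error of at most 10%. With one index, the same guarantee can require about $10^8$ lookups.

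For an absolute precision criterion, [6] caps the number of sampling steps at a quantity of order $L/\epsilon^2$. Theorem 3 shows that this order is optimal in the probe model whenever some relation is unindexed. Under full indexing, the optimal cap is (1.4) with $\tau=K$.

## 3. Application to Online Aggregation

An online aggregation system [8] displays a running confidence interval, and the user stops when the interval is short enough. Consider the query

```
SELECT SUM(Ticket.fare * Route.tax_rate)
FROM Ticket, Route
WHERE Ticket.route_id = Route.route_id;
```

Suppose that both tables are indexed on the join attribute and that the summand lies in $[0,b]$. Let $v$ equal the summand divided by $b$ on matching pairs, and 0 elsewhere. The answer to the query is $b|\Lambda|\mu$, and we have full indexing with $\tau=2$.

For any family covered by Theorem 2, run its procedure afresh for $j=1,2,\ldots$, with $2^j$ probes and failure probability $\delta/(j+1)^2$. Always display the most recently completed interval. After $q\ge2$ probes, this interval comes from a run with a budget of at least $q/4$. With probability at least $1-\delta$, all the displayed intervals contain $\mu$. Their half-widths are at most

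$$C\Big(\sqrt{L_q/q^\tau}+(L_q/q)^\tau\Big),\qquad L_q=L+\ln\ln(4q).$$

The guarantee thus holds whenever the user chooses to stop. In the example, the width is of order $\sqrt{\ln\ln q}/q$ for fixed $\delta$. Methods that average independent index walks, such as wander join [13], converge at rate $q^{-1/2}$ in the number of walks. A walk can be much cheaper than a probe, however, so this is not a comparison of running times.

## 4. Proofs

We use the inequalities of Hoeffding, Bernstein, and Harris, and the variational formula for relative entropy, as given in [2]. We also use Bonami's inequality from the same source: a polynomial $f$ of degree at most $K$ in independent random signs satisfies $\|f\|_p\le p^{K/2}\|f\|_2$ for $p\ge2$.

In the upper bounds we may assume that $q$ is large, since otherwise one random value of $v$ suffices after enlarging $C$. It is also enough to obtain failure probability $Ce^{-L}$, because $L$ can be increased by a constant.

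**Proof of Theorem 1(a).** A *design* consists of independent uniform rows $X_{k,1},X_{k,2},\ldots$ from each $\Lambda_k$. For a function $f$ on $\Lambda_k$, set $\Delta_k^0f=f(X_{k,1})$ and

$$\Delta_k^jf=2^{-j}\sum_{i=1}^{2^{j-1}}\big(f(X_{k,i+2^{j-1}})-f(X_{k,i})\big),\qquad j\ge1.$$

Then $\Delta_k^0+\cdots+\Delta_k^j$ averages over the first $2^j$ rows. For a vector $l$ of nonnegative integers, write $\Delta^l=\Delta_1^{l_1}\cdots\Delta_K^{l_K}$. Applying the bound $E[(\Delta_k^jf)^2]\le2^{-j}Pf^2$ in each coordinate gives

$$\|\Delta^lv\|_2\le2^{-|l|/2}(Pv^2)^{1/2}.\tag{4.1}$$

Hence $\sum_l\Delta^lv$ converges absolutely in mean square. Its partial sums over cubes are cross-product averages, so its sum is $\mu$. For any $S\in\mathcal S$, the term $\Delta^lv$ can be computed with $2^{l(S)}$ probes.

Fix an integer $n\ge1$, and let $\rho(l)$ be the $\ell_1$ distance from $l$ to $nF$. Hoffman's theorem [10] bounds the distance to the solution set of a feasible linear system by a multiple of the largest constraint violation, where the multiple depends only on the coefficient matrix. Thus, for a constant $H\ge1$,

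$$\rho(l)\le H\max\Big(0,\ |l|-\tau n,\ \max_{S\in\mathcal S}\big(n-l(S)\big)\Big).$$

Call $l$ *light* if $|l|\ge\tau n+\rho(l)/H$. If $l$ is not light, then $\rho(l)>0$, and so $l(S)\le n-\rho(l)/H$ for some $S$.

The set $nF$ can be covered by $Cn^d$ unit balls. At most $Cn^d(j+1)^K$ vectors therefore have $\rho(l)\le j$, and

$$\sum_l2^{-\rho(l)/(4H)}\le Cn^d.\tag{4.2}$$

Let $\widehat Y$ be the sum of $\Delta^lv$ over the finitely many vectors that are not light. These include $l=0$, and $E[\Delta^lv]=0$ for $l\ne0$, so $\widehat Y$ is unbiased. By (4.2), it requires at most $C2^nn^d$ probes, and

$$W:=\sum_{l\text{ light}}2^{-|l|/2}\le Cn^d2^{-\tau n/2}.\tag{4.3}$$

By (4.1), $\|\widehat Y-\mu\|_2\le W(Pv^2)^{1/2}$. Choose the largest $n$ for which the probe bound is at most $q/2$. Then $2^n\ge cq/(\ln q)^d$, so that

$$n^dW^2\le C/N_q,\tag{4.4}$$

and the assertion follows. □

**Proof of Theorem 1(b).** We retain the notation above. Exchanging the two rows of a pair in $\Delta_k^{l_k}$ preserves the law of the design and reverses the sign of their difference. Conditionally on the unordered pairs and on the rows with $l_k=0$, the variable $\Delta^lv$ is thus a polynomial of degree at most $K$ in random signs. Its squared coefficients sum to at most $2^{K-|l|}$. Bonami's inequality gives

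$$\|\Delta^lv\|_p\le(2p)^{K/2}2^{-|l|/2},\qquad p\ge2.\tag{4.5}$$

Set $R=2HK\log_2L$. If the exponent $c$ is small enough, then $R\le n/(2K)$. By (4.2) and (4.5) with $p=2L$, the sum of the light terms with $\rho(l)>R$ has $p$-norm at most $Cn^d2^{-\tau n/2}$. By Markov's inequality, its absolute value is at most $C/\sqrt{N_q}$ except with probability $e^{-2L}$.

Let $\mathcal N$ be the set of remaining light vectors. Set

$$\theta=2L+\ln(1+|\mathcal N|),\qquad B=e\,(2\theta+4n)^{K/2},$$

and note that $\theta\le CLn^d$.

Given $l\in\mathcal N$, choose $y\in F$ with $\|l-ny\|_1\le R$ and an index $k$ with $y_k\ge1/K$. Some driver set $S\ni k$ has $y(S)=1$, since otherwise $y_k$ could be decreased. Consequently,

$$\frac n{2K}\le l_k\le2n,\qquad l(S)-l_k\le n-\frac n{2K}.$$

Define a function on $\Lambda_k$ by

$$r_l=2^{(|l|-l_k)/2}\prod_{j\ne k}\Delta_j^{l_j}\,v.$$

It is independent of the rows $X_{k,i}$, and one of its values can be computed with at most $2^{n-n/(2K)}$ probes. Let $\bar r_l$ be $r_l$ clipped to $[-B,B]$, and set $\sigma_l^2=P\bar r_l^2$.

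Apply (4.1) and (4.5) to the slices of $v$ with $x_k$ fixed. We find that $E[\sigma_l^2]\le1$, and that $\Pr\{|r_l(x)|>B\}\le e^{-\theta-2n}$ for each $x$. Except with probability $e^{-\theta}$, therefore, no clipping occurs at the first $2^{l_k}$ sampled rows. Bernstein's inequality, conditionally on the other coordinates of the design, now gives

$$2^{|l|/2}|\Delta^lv|\le C\big(\sigma_l\sqrt\theta+B\theta\,2^{-l_k/2}\big)\le C\sqrt\theta\,(\sigma_l+1)\tag{4.6}$$

except with total probability $3e^{-\theta}$. The last step holds for small $c$, because $B$ and $\theta$ are bounded by polynomials in $L$ and $n$.

The procedure draws $J=\lceil2L\rceil$ independent designs. For each design and each $l\in\mathcal N$, it estimates $\sigma_l^2$ by an average $\widehat\sigma_l^2$ over $\lceil B^4\theta\rceil$ fresh rows. Each estimate has error at most 1, except with probability $2e^{-\theta}$. These estimates require at most

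$$J\,|\mathcal N|\,\lceil B^4\theta\rceil\,2^{n-n/(2K)}\le q/2$$

probes when $c$ is small and $q$ is large. The procedure then computes $\widehat Y$ for the design that minimizes $\sum_{l\in\mathcal N}2^{-|l|/2}\widehat\sigma_l^2$.

With probability at least $1-6Je^{-2L}$, all the preceding bounds hold for every design. Each design satisfies $\sum_{\mathcal N}2^{-|l|/2}\sigma_l^2\le2W$ with probability at least $1/2$. Some design therefore does so, except with probability $2^{-J}\le e^{-L}$. For the selected design, the same sum is then at most $4W$.

Summing (4.6) and using the Cauchy-Schwarz inequality, we see that the terms in $\mathcal N$ contribute at most $C\sqrt\theta\,W$. By (4.4), this is at most $C\sqrt{L/N_q}$. □

We prove Theorem 2 by eliminating one relation at a time. For finite sets $X,Z$, a function $w\colon X\times Z\to[-1,1]$, and a sample $A=(a_1,\ldots,a_n)$ from $Z$, define the *residual*

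$$r_A(x)=Pw(x,\cdot)-\frac1n\sum_{i=1}^nw(x,a_i).$$

At failure probability $e^{-\eta n}$, the residual can be of order $\sqrt\eta$. The first lemma shows that all but $O(\eta)$ of it is a small linear combination of the slices in an independent pilot sample. The proof uses the PAC-Bayesian change of measure [3] and the device of averaging random copies from [17].

**Lemma 1.** *Let $Q$ be a probability measure on $X$ and $0<\eta\le1$. Let $A$ and $(z_1,\ldots,z_n)$ be independent uniform samples from $Z$, drawn with replacement. With probability at least $1-e^{-3\eta n}$, there is $\alpha\in\mathbb R^n$ such that $n^{-1}\sum_i\alpha_i^2\le28\eta$ and*

$$Q\Big(\Big|r_A-\frac1n\sum_i\alpha_iw(\cdot,z_i)\Big|>8\eta\Big)\le2e^{-\eta^2n/4}.$$

*Proof.* For $f\colon Z\to[-1,1]$, set $Df=Pf-n^{-1}\sum_if(a_i)$. Write $\langle\alpha,\alpha'\rangle=n^{-1}\sum_i\alpha_i\alpha_i'$, and identify $f$ with the vector $(f(z_i))$ inside inner products. We have $e^u\le1+u+u^2$ for $|u|\le1$, and $e^{-u}\le1-u/2$ for $0\le u\le1$. Hence

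$$E\Big[\exp\Big(\frac n2\big(Df-\langle f,f\rangle\big)\Big)\Big]\le e^{nPf^2/4}e^{-nPf^2/4}=1.$$

Let $\widetilde Q$ be the law of the function $\pm w(x,\cdot)$, where $x$ has law $Q$ and the sign is fair. Put $m=\lceil1/\eta\rceil$ and $\beta=n/(2m)\ge\eta n/4$. Write $\bar f$ for the average of $f_1,\ldots,f_m$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-3\eta n}$,

$$\int\exp\Big(\frac n2\big(D\bar f-\langle\bar f,\bar f\rangle\big)\Big)\,d\widetilde Q^m\le e^{3\eta n}.$$

Assume that this holds. For a probability measure $\nu\ll\widetilde Q$, let $f_\nu$ be its mean. Under $\nu^m$, the expectation of $\langle\bar f,\bar f\rangle$ is at most $\langle f_\nu,f_\nu\rangle+1/m$. The variational formula, applied to $\nu^m$, therefore yields

$$Df_\nu-\langle f_\nu,f_\nu\rangle-\beta^{-1}\mathrm{KL}(\nu\,\|\,\widetilde Q)\le7\eta.\tag{4.7}$$

Consider the function

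$$\Phi(\alpha)=\frac1\beta\ln\int e^{\beta(Df-\langle\alpha,f\rangle)}\,d\widetilde Q(f)+\frac{\langle\alpha,\alpha\rangle}4.$$

Its first term is nonnegative because $\widetilde Q$ is symmetric, so $\Phi$ has a minimizer $\alpha$. Let $\nu$ have $\widetilde Q$-density proportional to the integrand at this minimizer. The gradient of $\Phi$ vanishes there, which gives $\alpha_i=2f_\nu(z_i)$. Substitution shows that $\Phi(\alpha)$ equals the left side of (4.7).

Both terms of $\Phi(\alpha)$ are thus at most $7\eta$. The bound on the second term is the first assertion. The bound on the first term says that

$$\int\cosh\big(\beta(r_A(x)-\langle\alpha,w(x,\cdot)\rangle)\big)\,dQ(x)\le e^{7\beta\eta},$$

and Markov's inequality completes the proof. □

For the next two lemmas, let $2\le k\le K$, $X=\Lambda_1\times\cdots\times\Lambda_{k-1}$, and $Z=\Lambda_k$. Assume that $1\le L\le n$, and set

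$$h=\frac Ln,\qquad\eta=\max\big(h,\ n^{-(K-1)/(2K-1)}\big),$$

$$\gamma=n^{-K},\qquad\zeta=\frac\gamma{Kn},\qquad t=\sqrt{\frac{2\ln(32/\zeta)}n}.$$

Since $\eta^2n\ge n^{1/(2K-1)}$, for all sufficiently large $n$ we have

$$n^{-1/2}\le t\le\eta\qquad\text{and}\qquad2e^{-\eta^2n/4}\le\zeta/8.\tag{4.8}$$

A *net* $N$ consists of $n$ independent uniform points of $X$. Fixing one coordinate of one of these points defines a slice of $X$. Let $Q_N$ be the average of the uniform measures on the resulting $(k-1)n$ slices.

**Lemma 2.** *If $B\subseteq X$, $p>0$, and $P(B)>p^{k-1}+K\gamma$, then $\Pr\{Q_N(B)\le\zeta\}\le e^{-pn}$.*

*Proof.* Let $G_j$ be the set of rows of $\Lambda_j$ in whose slice $B$ has density greater than $\gamma$. Then

$$P(B)\le\prod_{j<k}P(G_j)+(k-1)\gamma,$$

so $P(G_j)>p$ for some $j$. Except with probability $e^{-pn}$, some point of the net has its $j$th coordinate in $G_j$. In that case $Q_N(B)>\gamma/((k-1)n)\ge\zeta$. □

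**Lemma 3.** *Let $n$ be sufficiently large, and suppose that $w\colon X\times Z\to[-1,1]$ can be probed in each of its $k$ coordinates. Using $kn$ probes, one can select a sample $A$ of size $n$ such that, with probability at least $1-Ce^{-L}$,*

$$P(|r_A|-t)_+\le C\big(\eta h^{k-1}+\sqrt h\,n^{-(k-1)/2-1/(4K)}\big)\tag{4.9}$$

*and*

$$P\min(r_A^2,t^2)\le16Pw^2/n+Ct^2h.\tag{4.10}$$

*Proof.* Set $J=\lceil2L\rceil$. Draw independently a pilot sample $z_1,\ldots,z_n$, a list of $J$ nets, and a list of $J$ candidate samples from $Z$. Set

$$s=\lceil56\eta^{-1}\ln(16/\zeta)\rceil,\qquad p=\frac{1+s\ln(2n+1)}n.$$

The selection has three steps. If a step finds no admissible item, it takes the first item on its list.

1. Probe the pilot rows. This determines every member of the family $\Psi$ of functions
$$\psi(x)=\frac{\sqrt{28\eta}}s\sum_{j=1}^se_j\,w(x,z_{i_j}),\qquad e_j\in\{-1,0,1\},\quad1\le i_j\le n.$$
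The family has at most $(2n+1)^s$ members.

2. Call a net $N$ *adequate* if $Q_N(|\psi|>10\eta)>\zeta$ for every $\psi\in\Psi$ with $P(|\psi|>10\eta)>p^{k-1}+K\gamma$. Adequacy can be checked without further probes. Select an adequate net and probe its slices. Every candidate residual is now known on the support of $Q_N$, which includes the points of $N$.

3. Say that a candidate $A$ *passes* if $Q_N(|r_A|>t)\le\zeta/4$. Among the candidates that pass, select one that minimizes the average $\widehat V$ of $\min(r_A^2,t^2)$ over the points of $N$.

We first check that admissible items exist. Given the pilot sample, Lemma 2 and a union bound show that each net is adequate with probability at least $1-e^{-1}$.

Now condition also on the nets. By Hoeffding's inequality, $E[Q_N(|r_A|>t)]\le\zeta/16$ for each candidate $A$. Moreover, $E[Pr_A^2]\le Pw^2/n$. Each candidate therefore both passes and satisfies $Pr_A^2\le4Pw^2/n$ with probability at least $1/2$. Except with probability $2e^{-L}$, the lists contain an adequate net and a candidate of this kind.

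Next, fix one position on each list. The corresponding $N$ and $A$ are independent of each other and of the pilot sample. Each of the following statements fails with probability at most $2e^{-3L}$.

(i) The conclusion of Lemma 1 holds for $Q=(P+Q_N)/2$.

(ii) If $Q_N(|r_A|>t)\le\zeta$, then $P(|r_A|>t)\le(3h)^{k-1}+K\gamma$.

(iii) $P(|r_A|>b)\le\gamma$, where $b=\sqrt{2(3L+\ln(2/\gamma))/n}$.

(iv) With $V=P\min(r_A^2,t^2)$, we have $V\le2\widehat V+Ct^2h$ and $\widehat V\le2V+Ct^2h$.

Here (ii) follows from Lemma 2, (iii) from the inequalities of Hoeffding and Markov, and (iv) from Bernstein's inequality. Except with probability $8J^2e^{-3L}\le Ce^{-L}$, these statements hold for all pairs, and hence for the selected pair. The bound (4.10) then follows from (iv) and the rule in Step 3.

To prove (4.9), we approximate the selected residual by a member of $\Psi$, using Maurey's method [16]. The vector $\alpha$ in (i) satisfies $n^{-1}\sum_i|\alpha_i|\le\sqrt{28\eta}$. Consider the random function that equals $\sqrt{28\eta}\,\operatorname{sign}(\alpha_i)\,w(\cdot,z_i)$ with probability $|\alpha_i|/(n\sqrt{28\eta})$, for $1\le i\le n$, and equals 0 otherwise. Its mean is $n^{-1}\sum_i\alpha_iw(\cdot,z_i)$.

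The average of $s$ independent copies belongs to $\Psi$. At each point, this average differs from its mean by more than $\eta$ with probability at most $2e^{-s\eta/56}\le\zeta/8$. By (i) and (4.8), some $\psi\in\Psi$ therefore satisfies $Q(|r_A-\psi|>9\eta)\le\zeta/4$. The exceptional set has measure at most $\zeta/2$ under both $P$ and $Q_N$.

Since $A$ passes and $t\le\eta$, we obtain $Q_N(|\psi|>10\eta)\le3\zeta/4$. Adequacy of the net then forces $P(|\psi|>10\eta)\le p^{k-1}+K\gamma$. It follows that

$$P(|r_A|>19\eta)\le p^{k-1}+C\gamma.$$

Because $|r_A|\le2$, we have

$$
\begin{aligned}
P(|r_A|-t)_+&\le19\eta\,P(|r_A|>t)+b\,P(|r_A|>19\eta)+2P(|r_A|>b)\\
&\le C\big(\eta h^{k-1}+b\,p^{k-1}+\gamma\big).
\end{aligned}
$$

Finally, $b\le C\sqrt{h\ln n}$, $h\ge1/n$, and

$$p\le\frac{C\ln^2n}{\eta n}\le Cn^{-1/2-1/(4K-2)}\ln^2n.$$

These estimates give (4.9). □

**Proof of Theorem 2.** Extend the $\tau$ disjoint driver sets to a partition of $\{1,\ldots,K\}$, and regard each block as a single relation. A slice that fixes a block is contained in the answer to one probe. We may therefore assume full indexing, with $\tau=K$. The case $K=1$ follows from (1.1), so let $K\ge2$ and $n=\lfloor q/(K(K+1))\rfloor$. We may assume that $L\le n$, since otherwise the bound is trivial.

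Set $w_K=v$. For $k=K,\ldots,2$, apply Lemma 3 to $w_k$ with fresh randomness. Probe the selected sample $A$, and let $u_k$ be the average of $w_k$ over its $n$ slices. Define

$$w_{k-1}=t^{-1}\max\big(-t,\min(r_A,t)\big).$$

A slice of $w_{k-1}$ is determined by the corresponding slice of $w_k$, and hence by one probe of $v$. Moreover,

$$|Pw_k-u_k-t\,Pw_{k-1}|\le P(|r_A|-t)_+.\tag{4.11}$$

Let $u_1$ be the average of $n$ independent random values of $w_1$, and return

$$\widehat Y=\sum_{k=1}^Kt^{K-k}u_k.$$

At most $K(K+1)n\le q$ probes are made.

Set $T=\sqrt h\,\eta^{K-1/2}$. By the definition of $\eta$,

$$T=\max\big(h^K,\ \sqrt h\,n^{-(K-1)/2}\big)\qquad\text{and}\qquad h\eta^{K-1}\le T.$$

Suppose that (4.9) and (4.10) hold at every stage. The error (4.11) enters $\widehat Y-\mu$ with weight $t^{K-k}$. Since $t,h\le\eta$ and $k\ge2$, the first term of (4.9) contributes at most $Ch\eta^{K-1}$. Since $t\le C\sqrt{(\ln n)/n}$, the second term contributes at most $C\sqrt h\,n^{-(K-1)/2}$. Both contributions are at most $CT$.

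It remains to bound the error of $u_1$. Put $V_k=t^{2(K-k)}Pw_k^2$. Then $V_K\le1$, and (4.10) gives

$$V_{k-1}\le16V_k/n+Ct^{2(K-k+1)}h.$$

Since $1/n\le t^2$, it follows that $V_1\le C(n^{-(K-1)}+t^{2(K-1)}h)$. By Bernstein's inequality, except with probability $2e^{-L}$,

$$t^{K-1}|u_1-Pw_1|\le C\big(\sqrt{V_1h}+t^{K-1}h\big)\le CT.$$

Thus $|\widehat Y-\mu|\le CT$ with probability at least $1-Ce^{-L}$. This proves the theorem, because $h=L/n$ and $n\ge cq$. □

**Proof of Theorem 3.** Fix $y\in F$. We treat the two terms separately.

First, take $|\Lambda_k|=\lceil(2q)^{y_k}\rceil$, so that $M=|\Lambda|\le2^K(2q)^\tau$. Let the values of $v$ be independent fair bits. A probe reveals at most $M/(2q)$ of them. Given everything the procedure has seen, at least $M/2$ values remain independent and fair.

By symmetry, the conditional probability of an error greater than $\epsilon$ is at least the probability that the sum of these values exceeds its mean by more than $\epsilon M$. The standard lower bound for binomial tails shows that this probability is at least $c_1e^{-C_1\epsilon^2M}$ when $\epsilon\le1/8$, for absolute constants $c_1,C_1$. If $\delta\le c_1^2$, we conclude that

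$$\epsilon^*(q,\delta)\ge c\min\big(1,\sqrt{L/q^\tau}\big).$$

Larger values of $\delta\le1/4$ reduce to this case by taking the median of a constant number of runs.

Second, set $p=\min(1/2,L/(4q))$. Mark each row of $\Lambda_k$ independently with probability $p^{y_k}$. Let $v(x)=1$ when all coordinates of $x$ are marked, and let $v(x)=0$ otherwise. Take the relations so large that $\Pr\{\mu\le p^\tau/2\}<\delta/2$.

Consider a procedure with error at most $\epsilon$ at failure probability $\delta$. Fix its random choices, and list the probes it makes on the zero function. For each of these probes, the probability that all its fixed rows are marked is $p^{y(S)}\le p$. By Harris's inequality, all the probes return zero slices on $v$ with probability at least

$$(1-p)^q\ge e^{-2pq}\ge\sqrt\delta.$$

On the zero function, the procedure returns a value at most $\epsilon$ with probability at least $3/4$. It therefore does so on $v$ with probability at least $\frac34\sqrt\delta\ge\frac32\delta$. If $\epsilon\le p^\tau/4$, its failure probability on $v$ exceeds $\delta$. Hence $\epsilon^*(q,\delta)\ge p^\tau/4$. □

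**Proof of Proposition 1.** Set $p=\min(1/2,L/(16q))$ and $\theta=\sqrt p/4$. Mark the rows of the first $K-1$ relations independently with probability $p$. Mark those of the last relation independently with probability $1/2+\theta$ or $1/2-\theta$, according to an unknown sign. Let $v$ indicate that all coordinates are marked.

For large relations, $\mu$ concentrates at $p^{K-1}(1/2\pm\theta)$. A procedure with error at most $p^{K-1}\theta/2$ would therefore give a test for the sign whose two error probabilities sum to at most $3\delta$.

Fix the probes, which are chosen in advance. With probability at least $e^{-2pq}$, no probed row of the first $K-1$ relations is marked. Given such marks on these relations, the answers depend on at most $q$ marks of the last relation. Each of these marks has relative entropy at most $16\theta^2=p$ between the two signs.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [20, Lemma 2.6]. Here they therefore sum to at least

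$$\tfrac12e^{-3pq}\ge\tfrac12\delta^{3/16}>3\delta,$$

where the last inequality uses $\delta\le1/10$. This is a contradiction, so the error must exceed $p^{K-1/2}/8$. □
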